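# On Longest Increasing Subsequence and Distance to Monotonicity with Random Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to estimate the sortedness of an array whose entries may be read in any order. Ergun and Jowhari, and independently Gál and Gopalan, showed that a deterministic algorithm making $O(1)$ left-to-right passes needs $\Omega(\sqrt n)$ bits to approximate the length of the longest increasing subsequence (LIS) within $1+\epsilon$. We prove the same bound for every deterministic algorithm that makes $O(n)$ adaptive probes to a read-only array in $[n]^n$, and for every constant approximation factor. This is tight up to a logarithmic factor. It proves a conjecture of Li and Zheng, which concerned one pass in an arbitrary fixed order.

We also show that with $n^{1/2-\delta}$ bits, for fixed $\delta>0$, a deterministic constant-factor approximation takes $\Omega(n\log n/\log\log n)$ probes. For $1/n\le\epsilon\le1$, a deterministic $(1+\epsilon)$-approximation with $O(n)$ probes needs $\Omega(\sqrt{n/\epsilon})$ bits for LIS and $\Omega(1/\epsilon)$ bits for the distance to monotonicity.

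## 1 Introduction

A streaming algorithm works under three restrictions. It has little memory, it reads each item only a few times, and it does not choose the order of the items. When a problem is hard for such algorithms, one would like to know whether the third restriction is to blame. If it is, an algorithm with random access may be both fast and small.

We consider this question for two measures of the sortedness of a sequence $\sigma$ of length $n$. One is $LIS(\sigma)$, the length of a longest increasing subsequence. The other is the distance to monotonicity, $ED(\sigma)=n-LIS(\sigma)$.

**Previous Results.** Gopalan, Jayram, Krauthgamer and Kumar [9] approximate $LIS(\sigma)$ within $1+\epsilon$ deterministically, in one pass and $O(\sqrt{n/\epsilon}\log n)$ bits. Ergun and Jowhari [6] and Gál and Gopalan [7] proved that this is essentially optimal for deterministic algorithms with $O(1)$ passes. The square-root bound was recently extended to white-box adversarial streams [8]. For $ED(\sigma)$, the $(2+\epsilon)$-approximation in polylogarithmic space of [6] was improved to $1+\epsilon$, first with randomization [15] and then without it [14]. The latter paper also proves a deterministic streaming lower bound of $\Omega(\epsilon^{-1}\log^2n)$.

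Much less is known for other reading orders. Li and Zheng [10] proved that read-once branching programs need $\Omega(n)$ space to compute $LIS(\sigma)$ exactly. They also gave approximation lower bounds for two families of fixed orders. They conjectured that a deterministic one-pass $(1+\epsilon)$-approximation needs $\Omega_\epsilon(\sqrt n)$ space in every fixed order [10, Conjecture 1.1]. They asked whether some order permits a constant factor in $o(\sqrt n)$ space, and they asked for lower bounds on branching programs that approximate or that read an entry several times.

Some relaxations of the model do break the $\sqrt n$ barrier. With random access, Cheng, Jin, Li and Zheng [5] obtain a deterministic $(1+\epsilon)$-approximation in $\tilde O(n^\delta)$ bits and $\tilde O(n^{2-2\delta})$ time. Even exact computation is possible in $o(\sqrt n)$ bits and polynomial time [12]. If a helper supplies the entries in orders that depend on their values, three passes and $\tilde O(n^{2/5+\delta})$ space give a constant factor [13].

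**Our contributions.** We show that no way of choosing a linear number of probes breaks the barrier. Let $k\ge2$, $\epsilon\ge1/n$ and $\alpha=\lceil\epsilon\rceil$. A deterministic algorithm that approximates $LIS$ within $1+\epsilon$ on $[\alpha n]^n$ using $kn$ probes needs

$$(\alpha k)^{-O(k\min(\alpha,k))}\sqrt{n/\min(\epsilon,1)}$$

bits (Theorem 4.1). For constant $k$ and $\epsilon\le 1$, this matches the one-pass algorithm of [9] up to a factor $O(\log n)$. It proves the conjecture of [10] and answers the questions above for deterministic algorithms. With $O(n)$ probes and $n^{1/2-\delta}$ bits, even a small polynomial factor is impossible on $[n^2]^n$ (Corollary 4.1). For $ED$ and $1/n\le\epsilon\le1$ we obtain $k^{-O(k)}/\epsilon$ bits (Theorem 4.2).

Our bounds decay faster in $k$ than the streaming bounds decay in the number of passes. They do not cover two-sided randomized error.

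As in [6], our hard inputs are sparse patterns in a grid, several of which can be spliced into one with a heavy path. The two full columns that frame the grid also come from [6], and decreasing rows appear in [7, 9]. With random access, however, there are no players along whose boundaries we can splice. We instead extend the embedded rectangle method of [1, 2, 3] from two sets of positions to many sets spread over the same columns. A coupling argument then makes these sets cooperate along one path.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\mathbb Z_R=\{0,\dots,R-1\}$. Increasing means strictly increasing. A $(1+\epsilon)$-approximation of $f$ is a number in $[f,(1+\epsilon)f]$. An algorithm that underestimates can be rescaled to this form.

A *branching program* is a directed graph with a start node. Each non-sink node probes one input position and has one outgoing edge for each letter. Each sink carries an output. The program has *time* $T$ if every input reaches a sink within $T$ probes. It has *space* $S\ge1$ if it has at most $2^S$ nodes.

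A deterministic machine with read-only input and $S$-bit configurations is such a program, with computation between probes free of charge. A one-pass algorithm with $s$ bits, in any fixed order, has time $n$ and space $s+O(\log n)$.

We use Pinsker's inequality: the total variation distance between distributions $Q$ and $U$ is at most $\sqrt{D(Q\|U)/2}$, where $D$ is relative entropy in nats.

## 3 Finding a box of accepted inputs

### 3.1 The general approach

Fix integers $k,q\ge2$. Let $K$ be the least power of two that is at least $(64qk)^3$, and put

$$\beta=\beta(k,q)=K^{-300k\min(q,k)}.$$

Let $u$ be such that $d=\beta u$ is a positive integer, and let $t$ be a positive multiple of 8. Put $R=512qu$ and $N=8qut$. We cut the positions $[N]$ into $t$ consecutive *columns*, and each column into $8q$ consecutive *strips* of $u$ positions.

A vector $x\in\mathbb Z_R^N$ gives each position a *label*. We call $x$ *sparse* if no label occurs twice in a column, and we let $X$ be the set of sparse vectors. A column has $R/64$ positions, so choosing labels one at a time gives the following.

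**Fact 3.1.** *For $x\in X$ and $A\subseteq[N]$, at least $(63R/64)^{|A|}\ge(e^{-1/63}R)^{|A|}$ sparse vectors agree with $x$ outside $A$.*

Throughout this section we fix a *forest* of at most $kN/d$ decision trees on $\mathbb Z_R^N$, each of depth at most $d$. The forest accepts a vector if all its trees do. Assuming that it accepts many sparse vectors, we look for $q$ sets of positions that can be relabeled independently, and almost freely, without losing acceptance.

We color the trees at random and draw the $j$th set from positions read only by trees of color $j$. The difficulty is that relabeling one set changes where its trees probe, and they may run into another set. We bound the cost of avoiding this by showing that the other sets are nearly predictable without those trees.

Random subforests and the positions private to them are the tools of Ajtai [1] and of Beame, Saks, Sun and Vee [3]. The use of unequal sampling probabilities goes back to [1], and our second scheme follows [3] in isolating a dominant number of readers.

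### 3.2 Pools and envelopes

The *readers* of a position $a$ on input $x$ are the trees that probe it. Let $h_a$ be their number. A strip $W$ is *light* if $\sum_{a\in W}h_a\le2ku$. Since $\sum_ah_a\le kN$, at least half of the strips are light.

Suppose the trees are colored with $0,1,\dots,q$. For $i,j\in[q]$, let $C_j$ be the set of positions all of whose readers have color $j$. Let $C_{ij}$ be the set of positions all of whose readers have color $i$ or $j$. Unread positions belong to all these sets. The *$i$-view* of $x$ is the list of computation paths of the trees not colored $i$.

In a strip $W$ we define *pools* $P_j$, *envelopes* $E_{ij}$ and sample sizes $d_j$. They may depend on a parameter $\ell\in\{0,\dots,4k\}$.

* **Scheme 1, used when $q\le k$.** Let $P_j=C_j\cap W$, $E_{ij}=C_{ij}\cap W$ and $d_j=K^{q+1-j}d$.
* **Scheme 2, used when $q>k$.** Let $P_j$ consist of the positions of $C_j\cap W$ with exactly $\ell$ readers, and let $E_{jj}=C_j\cap W$. For $i\ne j$, let $E_{ij}$ consist of the positions of $C_{ij}\cap W$ with exactly $\ell$ readers of color $j$. Let $d_j=Kd$.

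In both schemes $P_j\subseteq E_{ij}$ and $E_{jj}=C_j\cap W$. For fixed $\ell$, the set $E_{ij}$ is determined by the $i$-view.

We call $W$ *good* if, for some $\ell$ and all $i,j\in[q]$,

$$|P_j|\ge2d_j\qquad\text{and}\qquad\binom{|E_{ij}|}{d_j}\le e^{d_i/(64q)}\binom{|P_j|}{d_j}.\tag{1}$$

**Lemma 3.1.** *There is a distribution on colorings under which, for every $x$, each light strip is good with probability at least $3/4$.*

*Proof.* Fix $x$ and a light strip $W$. Put $\eta_{ij}=2|E_{ij}\setminus P_j|/|P_j|$. If $|P_j|\ge2d_j$, the ratio of the binomial coefficients in (1) is

$$\prod_{v=0}^{d_j-1}\Big(1+\frac{|E_{ij}\setminus P_j|}{|P_j|-v}\Big)\le(1+\eta_{ij})^{d_j}.$$

So the second condition in (1) follows from

$$d_j\ln(1+\eta_{ij})\le d_i/(64q).\tag{2}$$

For $0<p\le1$ let $\Phi(p)=\sum_{a\in W}p^{h_a}$. Convexity gives $\Phi(p)\ge up^{2k}$. The numbers $h_a$ and $p^{h_a}$ are oppositely ordered, so Chebyshev's sum inequality gives

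$$p\,\Phi'(p)=\sum_{a\in W}h_ap^{h_a}\le2k\,\Phi(p).\tag{3}$$

We color the trees independently, giving color $j\in[q]$ with probability $p_j$ and color 0 otherwise. Then $|P_j|$ is a sum of indicators $I_a$ of the events that all readers of $a$ have color $j$. Let $\mu_j$ be its mean.

Indicators of positions with no common reader are independent, and $a$ shares a reader with at most $h_ad$ positions. Hence

$$\operatorname{Var}|P_j|\le d\sum_ah_a\,\mathbb E I_a\le4kd\mu_j.$$

The last step uses (3) in Scheme 1 and $\ell\le4k$ in Scheme 2.

In both schemes we will have $\mu_j\ge Kd_j$. Chebyshev's inequality then gives $\Pr[|P_j|<\mu_j/2]\le16k/K\le1/(16q)$. By Markov's inequality, $|E_{ij}\setminus P_j|$ exceeds $8q^2$ times its mean with probability at most $1/(8q^2)$. Thus, with probability at least $13/16$, for all $i,j$,

$$|P_j|\ge\mu_j/2\ge2d_j,\qquad\eta_{ij}\le32q^2\,\mathbb E|E_{ij}\setminus P_j|/\mu_j.\tag{4}$$

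It remains to choose the $p_j$, check that $\mu_j\ge Kd_j$, and deduce (2) from (4).

*Scheme 1.* Take $p_j=K^{-2j}$. Then $\mu_j=\Phi(p_j)\ge uK^{-4qk}\ge Kd_j$. For $i=j$ we have $\eta_{ij}=0$.

Let $i>j$. Integrating (3) gives $\Phi(p_j+p_i)\le(1+p_i/p_j)^{2k}\Phi(p_j)$, so

$$\mathbb E|E_{ij}\setminus P_j|=\Phi(p_j+p_i)-\Phi(p_j)\le4kK^{-2(i-j)}\mu_j.$$

Since $d_j=K^{i-j}d_i$, we get $d_j\eta_{ij}\le128q^2k\,d_i/K\le d_i/(64q)$.

Let $i<j$. Now $d_j\le d_i/K$, and $1+\eta_{ij}\le2u/|P_j|\le4K^{4qk}$. The left side of (2) is therefore at most $5qk\,d_i\ln K/K$. This suffices because $K/\ln K\ge K^{2/3}\ge(64qk)^2$.

*Scheme 2.* First choose $s\in[64k]$ uniformly, and then take every $p_j$ equal to $p=K^{-2s}$.

Let $\nu_h$ be the number of positions of $W$ with $h$ readers. For $z\ge1$ let $\ell(z)$ be the least $h$ maximizing $\nu_hK^{-zh}$. This is non-increasing in $z$. At least half of the positions of $W$ have at most $4k$ readers, so $\nu_h>u/K$ for some $h\le4k$. It follows that $\ell(1)\le4k$. Hence $\ell(2s-1)=\ell(2s+1)$ with probability at least $15/16$.

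Fix such an $s$, let $\ell$ be the common value, and put $w_h=\nu_hp^h$. Maximality at $z=2s-1$ for $h>\ell$, and at $z=2s+1$ for $h<\ell$, gives

$$w_h\le K^{-|h-\ell|}w_\ell.$$

Therefore $\mu_j=w_\ell\ge\Phi(p)/2\ge uK^{-256k^2}/2\ge Kd_j$. Also $\mathbb E|E_{jj}\setminus P_j|=\sum_{h\ne\ell}w_h\le4\mu_j/K$. For $i\neq j$, the bound $\binom h\ell\le(\ell+1)^{h-\ell}$ gives

$$\mathbb E|E_{ij}\setminus P_j|=\sum_{h>\ell}\binom h\ell w_h\le10k\mu_j/K.$$

So (4) yields $\eta_{ij}\le320q^2k/K\le1/(64q)$, which implies (2). The total failure probability is at most $1/16+3/16$. ∎

### 3.3 Extracting the box

**Theorem 3.1.** *Suppose the forest accepts at least $e^{-dt}|X|$ sparse vectors. Then there are a set $\mathcal C$ of $t/8$ columns, sets of positions $B_1,\dots,B_q$, and sets $Z_i\subseteq\mathbb Z_R^{B_i}$ such that:*

*(i) each $B_i$ consists of $d$ positions from each column of $\mathcal C$, and no strip meets two of the $B_i$;*

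*(ii) $|Z_i|\ge(e^{-1/16}R)^{|B_i|}$;*

*(iii) every member of $Z_1\times\dots\times Z_q$ extends to a vector accepted by the forest.*

*Proof.* Let $G$ be the set of accepted sparse vectors. For $x\in G$, Lemma 3.1 shows that the expected fraction of good strips is at least $3/8$. So this fraction is at least $1/4$ with probability at least $1/8$. Fix a coloring for which this happens for at least $|G|/8$ members of $G$.

Each such $x$ has at least $2qt$ good strips. Columns with fewer than $q$ good strips account for at most $qt$ of them, so at least $t/8$ columns have $q$ good strips or more. Select $t/8$ such columns, $q$ good strips in each, and a value of $\ell$ witnessing (1) for each selected strip.

There are at most $(4k+2)^{8qt}$ selections. Hence some $G'\subseteq G$ shares one selection and satisfies

$$\ln\big(2q|X|/|G'|\big)\le dt+\ln(16q)+8qt\ln(4k+2)\le20qk\,dt.\tag{5}$$

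Fix this selection and let $\mathcal C$ be its set of columns. For $c\in\mathcal C$ and any $x\in X$, let $P_j^c(x)$ and $E^c_{ij}(x)$ be the sets $P_j$ and $E_{ij}$ of the $j$th selected strip of $c$.

Now draw $x\in G'$ uniformly. Independently for each $c$ and $j$, draw a uniform $d_j$-subset of $P_j^c(x)$. Let $A_j$ be the union of these subsets over $c$. Write $A=(A_1,\dots,A_q)$ and $a_j=|A_j|=d_jt/8$.

Define $Y_i=Y_i(A,x)$ as the set of $y\in\mathbb Z_R^{A_i}$ with the following property. When $y$ is substituted into $x$, every tree of color $i$ accepts and probes no position of $\bigcup_{j\ne i}A_j$. The set $Y_i$ does not depend on $x|_{A_i}$. In our experiment it contains $x|_{A_i}$, because $A_j\subseteq C_j$ for every $j$.

Substituting any $y_1\in Y_1,\dots,y_q\in Y_q$ into $x$ simultaneously gives an accepted vector. Indeed, trees of color 0 probe no $A_j$ and run as on $x$. Trees of color $i$ run as if only $y_i$ had been substituted.

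We next bound $\mathbb E[1/|Y_i|]$ for a fixed $i$. For $x\in X$, let $\omega(A,x)$ be the probability of obtaining $A$ when the subsets are drawn from the envelopes $E_{ij}^c(x)$ in place of the pools. Set it to zero if an envelope is too small. Then $\sum_A\omega(A,x)\le1$. By (1), for $x\in G'$ the true probability of $A$ given $x$ is at most $e^{a_i/64}\omega(A,x)$.

For fixed $A$, partition $X$ into classes $F$ of vectors that agree outside $A_i$. The set $Y_i$ is constant on each class. So is $\omega(A,\cdot)$. To see this, suppose $\omega(A,x)>0$. Then $A_i\subseteq C_i$ on input $x$, so all members of the class of $x$ have the same $i$-view, and hence the same envelopes $E^c_{ij}$.

At most $|Y_i|$ members of a class satisfy $x|_{A_i}\in Y_i$. Using this and then Fact 3.1, we get

$$\begin{aligned}\mathbb E\frac1{|Y_i|}&\le\frac{e^{a_i/64}}{|G'|}\sum_A\sum_F\omega(A,F)\\&\le\frac{e^{a_i/64}}{|G'|}\Big(\frac{e^{1/63}}R\Big)^{a_i}\sum_A\sum_{x\in X}\omega(A,x)\ \le\ \frac{|X|}{|G'|}\Big(\frac{e^{1/64+1/63}}R\Big)^{a_i}.\end{aligned}$$

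By Markov's inequality, some outcome has $1/|Y_i|\le2q\,\mathbb E[1/|Y_i|]$ for all $i$. Since $a_i\ge Kdt/8$, the right side of (5) is at most $a_i/64$. For this outcome, therefore, $|Y_i|\ge(e^{-1/16}R)^{a_i}$ for all $i$.

Finally, split $A_i$ into $d_i/d$ parts, each with $d$ positions in every column of $\mathcal C$. The size of $Y_i$ is at most the product of the sizes of its projections to the parts. Let $Z_i$ be the largest projection and $B_i$ its part. ∎

## 4 Space lower bounds for approximating LIS and ED

### 4.1 The sequences and their basic properties

We turn $x\in\mathbb Z_R^N$ into a sequence $\sigma_x$ of any given length $n\ge2N$. Let $M$ divide $t$, with $t\ge128M$, and cut the columns into $M$ *blocks* of $t/M$ consecutive columns.

A position with label $\rho$, lying in strip $s$ of column $c$ of block $b$, receives the key $(b,\rho,-c,s)$. Here $c\in[t/M]$ and $s\in[8q]$, and keys are compared lexicographically. Before block $b$ we insert the *opening run* of keys $(b,\rho,0,1)$ for $\rho=0,\dots,R-1$. After it we insert the *closing run* $(b,\rho,-t/M-1,1)$ for $\rho=0,\dots,R-1$.

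So far the length is $N+2MR\le2N$, and there are $8qRt+2MR\le513qN$ possible keys. Number the possible keys $2,3,\dots$ in order, and append 1's to reach length $n$. The resulting sequence $\sigma_x$ lies in $[514qN]^n$. Each of its entries depends on at most one label.

**Lemma 4.1.** *(a) If $x$ is sparse, then $LIS(\sigma_x)=MR$.*

*(b) Let $c_1<\dots<c_m$ be columns of one block, and let $0\le\rho\le R-m$. Suppose label $\rho+v-1$ occurs in $f_v$ strips of $c_v$, for each $v\in[m]$. Then the block, together with its two runs, has an increasing subsequence of length $R-m+\sum_vf_v$.*

*Proof.* (a) The opening runs form an increasing subsequence of length $MR$. Conversely, for each pair $(b,\rho)$ the keys beginning with $(b,\rho)$ appear in decreasing order, so at most one of them can be used. The final 1's extend no increasing subsequence.

(b) Take the labels below $\rho$ from the opening run. From each $c_v$, take one occurrence of $\rho+v-1$ in each strip that has one. Finish with the labels from $\rho+m$ upward in the closing run. ∎

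To use part (b), the $q$ sets of Theorem 3.1 must put the same label in the same column. Each set has only $d\ll R$ positions per column, so the trees can cheaply forbid any one prescribed path. We therefore gather the columns into groups and let the path choose one column from each group.

Consider vectors $z$ with coordinates in $[g]\times[\kappa]\times[d]$, that is, $g$ groups of $\kappa$ columns with $d$ coordinates each. For $a\in\mathbb Z_R$ and $c\in[\kappa]^g$, let $\operatorname{hit}(z;a,c)$ be the number of $J\in[g]$ for which column $c_J$ of group $J$ contains the label $a+J\bmod R$. The next proof uses a step-by-step coupling in the manner of Marton [11].

**Lemma 4.2.** *Let $\kappa d=R/4$, and let $Z\subseteq\mathbb Z_R^{[g]\times[\kappa]\times[d]}$ have size at least $(e^{-1/8}R)^{g\kappa d}$. For independent uniform $a$ and $c$,*

$$\mathbb E\,\max_{z\in Z}\operatorname{hit}(z;a,c)\ge g/8.$$

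*Proof.* Let $z$ be uniform in $Z$, and order the coordinates lexicographically. Let $Q_v$ be the conditional law of coordinate $v$ given the earlier ones, and let $\Delta_v$ be its total variation distance from the uniform law $U$. The chain rule gives $\sum_v\mathbb E D(Q_v\|U)\le g\kappa d/8$. By Pinsker's inequality and concavity, the average of $\mathbb E\Delta_v$ over $v$ is at most $1/4$.

Fix $J$ and condition on the earlier groups $z_{<J}$. Let $\theta_J(\rho,\gamma)$ be the conditional probability that label $\rho$ occurs in group $J$ and first does so in column $\gamma$. Then

$$\theta_J(\rho,\gamma)=\sum_{v\text{ in column }\gamma}\mathbb E\big[Q_v(\rho)\,\mathbf 1\{\rho\text{ does not occur in group }J\text{ before }v\}\mid z_{<J}\big].$$

Replacing $Q_v(\rho)$ by $\min(Q_v(\rho),1/R)$ gives a lower bound on $\theta_J(\rho,\gamma)$ that is at most $d/R\le1/\kappa$. We have $\sum_\rho\min(Q_v(\rho),1/R)=1-\Delta_v$, and fewer than $R/4$ labels precede $v$ in its group. Hence

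$$\sum_{\rho,\gamma}\min\big(\theta_J(\rho,\gamma),1/\kappa\big)\ge\sum_{v\text{ in group }J}\mathbb E\big[\tfrac34-\Delta_v\mid z_{<J}\big].\tag{6}$$

Given $a$, generate the pairs $(z_J,c_J)$ for $J=1,\dots,g$ in turn. Conditionally on all earlier pairs, let $z_J$ have its law given $z_{<J}$, and let $c_J$ be uniform. Couple them so that $c_J$ is the first column of the group containing $a+J$ with probability

$$\sum_\gamma\min\big(\theta_J(a+J,\gamma),1/\kappa\big).$$

A maximal coupling achieves this.

For every $a$, the resulting $c$ is uniform in $[\kappa]^g$ and $z$ is uniform in $Z$. In particular, $a+J\bmod R$ is uniform and independent of $z_{<J}$. By (6),

$$\mathbb E\operatorname{hit}(z;a,c)\ge\frac1R\sum_v\Big(\frac34-\mathbb E\Delta_v\Big)\ge\frac{g\kappa d}{2R}=\frac g8.\qquad∎$$

### 4.2 The lower bound for LIS

Let $k\ge2$ be an integer, let $q\ge32$ be a power of two, and let $\beta=\beta(k,q)$. Let $R,g,M$ be powers of two with $R\ge\beta^{-3}$ and $1\le M\le g\le MR/16$. Set

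$$u=\frac R{512q},\qquad d=\beta u,\qquad\kappa=\frac R{4d}=\frac{128q}\beta,\qquad t=16\kappa g,\qquad N=8qut=\frac{32q\,gR}\beta.$$

These are integers and meet the requirements of Sections 3.1 and 4.1.

**Lemma 4.3.** *Let $n\ge2N$. Consider a branching program with time $kN$ and space $S$, on length-$n$ sequences over an alphabet containing $[514qN]$, with some sinks marked as accepting. Suppose it accepts $\sigma_x$ for at least half of all $x\in X$, and accepts no $\sigma$ with $LIS(\sigma)\ge MR+qg/32$. Then $S>\beta^3R$.*

*Proof.* Suppose $S\le\beta^3R$. We first cut the program into trees, as in [2, 4]. Let $r=kN/d=8qkt/\beta$. The *trace* of $x$ lists the nodes reached on $\sigma_x$ after $d,2d,\dots,rd$ probes, where a halted computation stays at its sink.

Some trace $(v_1,\dots,v_r)$ ending in an accepting sink is shared by at least a fraction $2^{-rS-1}\ge e^{-2rS}$ of $X$. This fraction is at least $e^{-dt}$, because

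$$2rS\le16qkt\,\beta^2R=2^{13}q^2k\beta\,dt\le dt.$$

Let $v_0$ be the start node. On input $x$, tree $j$ runs the program on $\sigma_x$ for $d$ probes from $v_{j-1}$, and accepts if it ends at $v_j$. This forest satisfies the hypothesis of Theorem 3.1. Whenever it accepts $x$, the program accepts $\sigma_x$.

Take $\mathcal C$, $B_i$ and $Z_i$ from that theorem, so that $|\mathcal C|=2\kappa g$. In each block, divide the columns of $\mathcal C$ from left to right into groups of $\kappa$, discarding fewer than $\kappa$ columns. This leaves at least $2g-M\ge g$ groups. Keep $g$ of them and number them from left to right. A block contains at most $16g/M\le R$ groups.

The kept groups contain half of each $B_i$. So the projection of $Z_i$ to them has size at least $(e^{-1/8}R)^{g\kappa d}$. Apply Lemma 4.2 to each projection and sum over $i$. We obtain a single pair $(a,c)$ and elements $z_i\in Z_i$ with at least $qg/8$ hits in total. Extend $(z_1,\dots,z_q)$ to a vector $y$ accepted by the forest.

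Let $f_J$ be the number of strips in column $c_J$ of group $J$ where $y$ has the label $a+J\bmod R$. No strip meets two of the $B_i$, so $\sum_Jf_J\ge qg/8$.

Within a block, the labels $a+J\bmod R$ wrap around at most once. They therefore form at most two stretches of consecutive labels. Apply Lemma 4.1(b) to the stretch with the larger sum of $f_J$. In a block with no group, use the opening run. Later blocks have larger keys, so these subsequences concatenate, and

$$LIS(\sigma_y)\ge MR-g+qg/16\ge MR+qg/32.$$

But the program accepts $\sigma_y$, a contradiction. ∎

Taking a single block gives the main theorem.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $k\ge2$ be an integer, $\epsilon\ge1/n$ and $\alpha=\lceil\epsilon\rceil$. Every deterministic branching program with time $kn$ that approximates $LIS$ within $1+\epsilon$ on $[\alpha n]^n$ has space*

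$$S\ge(\alpha k)^{-ck\min(\alpha,k)}\sqrt{n/\min(\epsilon,1)}.$$

*Proof.* In this proof, powers of two may have negative exponents. Let $q$ be the least power of two that is at least $2^{12}\alpha$, and let $N$ be the largest power of two that is at most $2^{-23}n$. Then $514qN\le\alpha n$, and the time is at most $k'N$ for $k'=2^{24}k$.

Put $\beta=\beta(k',q)$, $\epsilon'=\min(\epsilon,1)$ and $V=\beta N/(32q)$. Then $V$ is a power of two and $V\ge\beta^2n$.

Let $R$ be the largest power of two that is at most $\min(V,8\sqrt{V/\epsilon'})$. Either $R=V$ or $R>4\sqrt{V/\epsilon'}$. Since $\epsilon'\ge1/n$, in both cases $R\ge\beta^2\sqrt{n/\epsilon'}$. As $1/\beta=(\alpha k)^{O(k\min(\alpha,k))}$, it is enough to show that $S\ge\beta^3R$. This is immediate if $R<\beta^{-3}$, so assume otherwise.

Take $M=1$ and $g=V/R\ge1$, so that $N=32qgR/\beta$. In both cases above, $g\le R/16$. Moreover $R^2\le64V/\epsilon'$ gives $g\ge\epsilon'R/64$, and hence

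$$qg/32\ge2\alpha\epsilon'R>\epsilon R.$$

Mark a sink as accepting if its output is at most $(1+\epsilon)R$. By Lemma 4.1(a), the program accepts $\sigma_x$ for every sparse $x$. It accepts no sequence with $LIS\ge R+qg/32$. Lemma 4.3 completes the proof. ∎

**Corollary 4.1.** *Fix $\delta>0$. The following hold for deterministic branching programs that approximate $LIS$.*

*(a) On $[n]^n$, any constant factor in time $O(n)$ requires space $\Omega(\sqrt n)$.*

*(b) On $[n]^n$, any constant factor in space $n^{1/2-\delta}$ requires time $\Omega(n\log n/\log\log n)$.*

*(c) For every $k$ there is $\gamma>0$ such that, for large $n$, no program with time $kn$ and space $n^{1/2-\delta}$ achieves the factor $n^\gamma$ on $[n^2]^n$.*

*Proof.* For (a) and (b), apply Theorem 4.1 to sequences of length $\lfloor n/\alpha\rfloor$, padded at the end with 1's. In (b), time $kn$ then forces $k^{O(k)}\ge\Omega(n^\delta)$. For (c), assume $k\ge2$ and take $\gamma=\min(1,\delta/(2ck^2))$. ∎

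Part (a), applied to one pass in a fixed order, is Conjecture 1.1 of [10].

**Remark 4.1.** Theorem 4.1 also holds for a distribution over programs of time $kn$ and space $S$ that never underestimates $LIS$ and that, on each input, gives a $(1+\epsilon)$-approximation with probability at least $1/2$. By averaging, one of the programs accepts half of the sparse inputs, which is all that Lemma 4.3 needs.

### 4.3 The distance to monotonicity

For $ED$ we need an additive gap of $\epsilon n$. We obtain it by using many blocks.

**Theorem 4.2.** *There is an absolute constant $c$ such that, for every integer $k\ge2$ and $1/n\le\epsilon\le1$, every deterministic branching program with time $kn$ that approximates $ED$ within $1+\epsilon$ on $[n]^n$ has space $S\ge k^{-ck}/\epsilon$.*

*Proof.* Take $q=32$, and define $N$, $k'$, $\beta$ and $V$ as in the proof of Theorem 4.1. Then $1/\beta=k^{O(k)}$. Let $g=M$ be the least power of two exceeding $\epsilon n$, and let $R=V/g\ge\beta^2/(2\epsilon)$. Again it suffices to prove $S\ge\beta^3R$, and we may assume $R\ge\beta^{-3}$.

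Mark a sink as accepting if its output is at least $n-MR$. By Lemma 4.1(a), $\sigma_x$ is accepted for every sparse $x$. If $LIS(\sigma)\ge MR+g$, the output is at most

$$ED(\sigma)+\epsilon n\le n-MR-g+\epsilon n<n-MR,$$

so $\sigma$ is rejected. Lemma 4.3 applies. ∎
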